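# The Cost of Exact Interconnection of Symbolic Models for Networks of Switched Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many internal input symbols the symbolic models of switched subsystems need in order to be interconnected exactly through the coupling matrix of the concrete network, as the construction of Swikir and Zamani requires. We consider scalar internal signals and allow arbitrary, possibly non-uniform, output grids of precision $\eta$. Take any family of coupling graphs of bounded degree, with independent weights drawn from an atomless distribution. We show that the best bound on the expected average word length of the internal inputs, valid throughout the family, is $(\tau+o(1))\log(1/\eta)$, where $\tau$ is given by a fractional clustering problem on the graphs. This exponent equals one if and only if the family is hyperfinite, and it equals $\Delta-1$ for $\Delta$-regular families of unbounded girth, $\Delta\ge2$. In contrast, every fixed network has exponent one. Finally, we discuss road traffic and fully connected networks.

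## 1. Introduction

Symbolic models replace a continuous system by a finite one, for which controllers can be computed automatically [Tab09]. They exist for incrementally stable switched systems [GPT10], but grid-based models have size exponential in the state dimension. Compositional methods therefore abstract each subsystem separately and interconnect the results [TI08, PPB16, SGZ18]. For networks of switched systems, Swikir and Zamani [SZ19] do so under two conditions. The first is a dissipativity inequality. The second is the inclusion

$$M\prod_{j=1}^N\hat Y_j\subseteq\prod_{i=1}^N\hat W_i,\tag{1}$$

where $M$ is the coupling matrix, and $\hat Y_i$ and $\hat W_i$ are the internal output and input alphabets of the $i$-th symbolic subsystem.

Condition (1) can always be met by taking the input alphabets large enough, and [SZ19, Remark 9] treats it as automatic. However, the transition table of a symbolic subsystem grows in proportion to $|\hat W_i|$. If a subsystem reads $\Delta$ neighbors with generic weights and these use a common uniform grid of $n$ points, then $|\hat W_i|\ge n^\Delta$, although its input is a single real number. Can better grids bring this down to about $n$, however large the network is?

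For a fixed list of coefficients, related questions are well understood. If $t$ is transcendental, the least size of $A+tA$ with $|A|=n$ is $n\exp(\Theta(\sqrt{\ln n}))$, by a construction of Konyagin and Łaba [KŁ06] and a lower bound of Conlon and Lim [CL23]. Algebraic coefficients give linear growth [CL25]. Interference alignment uses sets built from monomials to keep several weighted sums small at once [CJ08, MOMK14, NW12]. These results do not determine what happens when the number of coefficients grows with the network. Moreover, a set with small sums need not cover an interval, as a grid must. We know of no earlier study of the least alphabets satisfying (1).

In this paper, we answer the question for scalar internal signals, coupling graphs of bounded degree, and independent weights with a common atomless distribution. We first introduce a *cluster number* $\tau$, which measures how many groups of outputs of bounded size an average input has to read. Then we prove that it bounds the exponent of the alphabets from below, whatever grids are used (Theorem 10). The key step is that every finite connected subgraph of the maximal abelian cover of a graph has a balanced separator inside a single fiber. Up to an arbitrarily small loss, the bound also holds with high probability for random weights with $O(n\ln n)$ digits, independently of the network size (Theorem 11). Next, we construct grids attaining the exponent $\tau$ (Theorem 15). Finally, we show that a generic fully connected network with $N\gg\ln n$ needs alphabets of size $n^{(1-o(1))N}$ (Proposition 17).

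The matching bounds concern the average of $\ln|\hat W_i|$ over the subsystems, and all our results concern the exact interconnection (1). One can instead change the composition rule and tolerate a quantization error in each internal input, as in the small-gain setting of [SZ18]. Our lower bounds identify networks for which small alphabets are impossible without such a change.

## 2. Notation and Preliminaries

### 2.1. Notation

We write $[a;b]$ for an interval of integers, $|A|$ for cardinality, and $H$ for Shannon entropy with natural logarithms. For sets of numbers, $\sum_jc_jA_j=\{\sum_jc_ja_j: a_j\in A_j\}$. The symbol $\mathbf 1_u$ denotes the unit vector indexed by $u$. Algebraic independence is over $\mathbb Q$.

Throughout, $n\ge2$ is an integer and $\eta=1/(2n)$. An *$\eta$-net* is a finite set $Y\subset[0,1]$ such that every point of $[0,1]$ is within distance $\eta$ of $Y$. It has at least $n$ elements, with equality for the uniform grid $\{\eta,3\eta,\dots,1-\eta\}$.

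### 2.2. Switched Subsystems and Their Symbolic Models

**Definition 1.** A *network* consists of $N$ switched subsystems
$$x_i(k+1)=f_{i,\mathsf p_i(k)}(x_i(k),w_i(k)),\qquad i\in[1;N],$$
and a matrix $M\in\mathbb R^{N\times N}$ with no zero row or column. Each subsystem has a unit cube as its state set, finitely many modes, and a scalar internal input $w_i$. Its external output is $x_i$, and its internal output $y_i$ is the last coordinate of $x_i$. The subsystems are coupled by $w=My$.

**Definition 2.** A *symbolic subsystem with quantization $\eta$* is built as in [SZ19, Definition 11], except that the state grid may be any product of $\eta$-nets. The last factor is the output alphabet $\hat Y_i$. The input alphabet $\hat W_i$ is a finite set of internal input values. In mode $p$, the successors of $\hat x$ under $\hat w\in\hat W_i$ are the grid points within $\eta$ of $f_{i,p}(\hat x,\hat w)$ in the infinity norm. Modes and dwell-time counters evolve as in the concrete subsystem.

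**Remark 3.** Non-uniform grids do not affect the error estimate. Suppose that a subsystem has a common incrementally passive storage function $\mathcal S$ with $\mathcal S(x,y)\le\mathcal S(x,z)+\varrho(\|y-z\|)$ for some $\varrho\in\mathcal K_\infty$, as in [SZ19, Assumption 14]. On any product of $\eta$-nets a successor $\hat x'$ exists, and
$$\mathcal S(f_p(x,w),\hat x')\le\mathcal S(f_p(x,w),f_p(\hat x,\hat w))+\varrho(\eta).$$
Hence $\mathcal S$ is an augmented-storage function with the same constants for every choice of nets, and [SZ19, Theorem 8] applies unchanged. Conversely, a grid that approximates every concrete state within $\eta$ has an $\eta$-net as its output alphabet.

## 3. Interconnection Exponents and Cluster Numbers

The smallest input alphabets satisfying (1) are $\hat W_i=\sum_jM_{ij}\hat Y_j$. This leads to the following quantity.

**Definition 4.** The *interconnection exponent* of $M$ is
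$$\beta_M(n)=\min\ \frac1{N\ln n}\sum_{i=1}^N\ln\Big|\sum_{j=1}^NM_{ij}\hat Y_j\Big|,$$
where the minimum is over all $\eta$-nets $\hat Y_1,\dots,\hat Y_N$.

Thus $n^{\beta_M(n)}$ is the least geometric mean of the sizes of the input alphabets, and $\beta_M(n)\log_2n$ is their least average word length. If each row has at most $\Delta$ nonzero entries, then $1\le\beta_M(n)\le\Delta$. The exponent is measurable in $M$, since its sublevel sets are countable unions of semialgebraic sets.

The *coupling graph* $G$ of $M$ is bipartite. It has a set $I$ of $N$ inputs, a set $J$ of $N$ outputs, and the edge set $E=\{ij:M_{ij}\ne0\}$. A *cluster* is a nonempty set $K\subseteq J$, and $\mathcal N(K)\subseteq I$ is its neighborhood. The cluster is *connected* if $K\cup\mathcal N(K)$ induces a connected graph.

**Definition 5.** A *fractional partition* assigns weights $\lambda_K\ge0$ to the clusters so that $\sum_{K\ni j}\lambda_K=1$ for every $j\in J$. For an integer $R\ge1$, let
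$$\tau_R(G)=\min_\lambda\frac1N\sum_K\lambda_K|\mathcal N(K)|,$$
where $\lambda$ ranges over the fractional partitions supported on clusters of size at most $R$. The *cluster number* of a family $\mathcal G$ of coupling graphs is
$$\tau(\mathcal G)=\inf_{R\ge1}\ \sup_{G\in\mathcal G}\tau_R(G).$$

A family is *hyperfinite* [Ele07] if for each $\epsilon>0$ there is an $R$ such that every member can be split into components of at most $R$ vertices by deleting at most $\epsilon N$ edges. The link between this property and fractional partitions is known (see [Lov20]). We prove the form we need, using the rounding of [KT02].

**Proposition 6.** Let $\mathcal G$ be a family of coupling graphs with degrees in $[1;\Delta]$.

1. One has $\tau(\mathcal G)\ge1$, with equality if and only if $\mathcal G$ is hyperfinite.
2. If $\Delta\ge2$ and the members of $\mathcal G$ are $\Delta$-regular with unbounded girth, then $\tau(\mathcal G)=\Delta-1$.

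*Proof.* (1) For a fractional partition, put $a_i=\sum_{K:\,i\in\mathcal N(K)}\lambda_K$. Each input has a neighbor, so $a_i\ge1$. The cost of the partition is $\frac1N\sum_ia_i\ge1$.

Suppose that deleting $\epsilon N$ edges leaves components of at most $R$ vertices. Use their output sets as clusters of weight one. If $i\in\mathcal N(K)$, then $i$ lies in the component of $K$ or is joined to $K$ by a deleted edge. Hence $\tau_R(G)\le1+\epsilon$.

Conversely, let $\lambda$ witness $\tau_R(G)\le1+\epsilon$. Draw clusters independently with probabilities proportional to $\lambda$, and assign each output to the first cluster containing it. The first cluster containing some neighbor of $i$ misses a given neighbor with probability $(a_i-1)/a_i$. So the expected number of inputs whose neighbors receive different clusters is at most $\Delta\sum_i(a_i-1)\le\Delta\epsilon N$. For some outcome, deleting the edges at these inputs removes at most $\Delta^2\epsilon N$ edges. The remaining components have at most $(\Delta+1)R$ vertices.

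(2) If the girth exceeds $2R$ and $|K|\le R$, then $K\cup\mathcal N(K)$ induces a forest with $\Delta|K|$ edges. Hence $|\mathcal N(K)|>(\Delta-1)|K|$, and $\tau(\mathcal G)\ge\Delta-1$.

For the reverse inequality, fix $r\ge1$ and join two outputs when they share an input. This graph has degrees at most $\Delta^2$. In each component with at least $r$ outputs, take a rooted spanning tree, repeatedly remove a minimal subtree of descendants with at least $r$ vertices, and attach the final remainder to an adjacent part. This gives connected clusters with $r\le|K|\le(\Delta^2+1)r$. Each satisfies $|\mathcal N(K)|\le(\Delta-1)|K|+1$. Every smaller component is itself a cluster with $|\mathcal N(K)|=|K|$. Thus $\tau(\mathcal G)\le\Delta-1+1/r$. ∎

## 4. Lower Bounds for Exact Interconnection

In this section, $G$ is a bipartite graph on $I\cup J$ with degrees at most $\Delta$, and isolated vertices are allowed. Weights and alphabets may be complex.

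### 4.1. Entropy Profiles

Suppose that the weights $M_e$, $e\in E$, are algebraically independent. Assign to each nonzero element of $\mathbb Q[M_e:e\in E]$ its lexicographically least exponent vector in $\mathbb Z^E$. This defines a valuation on the field of fractions. By Chevalley's theorem, a valuation extends to every larger field, with a possibly larger value group [EP05, Section 3.1]. We obtain an ordered abelian group $\Gamma\supseteq\mathbb Z^E$ and a map $v:\mathbb C\to\Gamma\cup\{\infty\}$, infinite only at zero, such that
$$v(ab)=v(a)+v(b),\qquad v(a+b)\ge\min\{v(a),v(b)\},\qquad v(M_e)=\mathbf 1_e.$$

For $\gamma\in\Gamma$, the sets $O_\gamma=\{a:v(a)\ge\gamma\}$ and $O_\gamma^+=\{a:v(a)>\gamma\}$ are additive groups. The *profile* of a complex random variable $X$ with finitely many values is
$$h_X(\gamma)=H\big(X\bmod O_\gamma^+\ \big|\ X\bmod O_\gamma\big).$$
This is an entropy analogue of counting dimensions by leading monomials [KK12]. Splitting entropy along quotient maps is standard in the study of sumsets; see [GMT23, Proposition 1.4].

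**Lemma 7.** Profiles have the following properties.

1. If $X$ takes $n$ values, then $h_X$ is nonzero at fewer than $n$ points, and $\sum_\gamma h_X(\gamma)=H(X)$.
2. For $a\neq0$, one has $h_{aX}(\gamma)=h_X(\gamma-v(a))$.
3. If $X$ and $X'$ are independent, then $h_{X+X'}\ge h_X$.

*Proof.* Let $\gamma_1<\dots<\gamma_k$ be the valuations of the nonzero differences of values of $X$. The groups $O_\gamma$ and $O^+_\gamma$ induce the same partition of these values unless $\gamma$ is in this list, in which case the second partition is strictly finer. The partition by $O_{\gamma_1}$ is trivial, the partition by $O^+_{\gamma_t}$ equals that by $O_{\gamma_{t+1}}$, and the partition by $O^+_{\gamma_k}$ consists of singletons. Hence $k<n$, and the chain rule gives (1).

Multiplication by $a$ maps $O_{\gamma-v(a)}$ onto $O_\gamma$ and $O^+_{\gamma-v(a)}$ onto $O^+_\gamma$, which gives (2). For (3), conditioning additionally on $X'$ cannot increase the entropy defining $h_{X+X'}(\gamma)$. By independence, it turns this entropy into $h_X(\gamma)$. ∎

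### 4.2. Separators in the Abelian Cover

Let $\tilde G$ be the graph on $(I\cup J)\times\Gamma$ in which $(j,\gamma)$ is joined to $(i,\gamma+\mathbf 1_{ij})$ for every $ij\in E$. Its components are maximal abelian covers of components of $G$. We say that $(u,\gamma)$ lies *over* $u$, and call the set of such vertices the *fiber* of $u$. Neighborhoods in $\tilde G$ are denoted by $\tilde{\mathcal N}$.

In each component of $\tilde G$, fix a root $(o,\gamma_0)$ and give the vertex $(u,\gamma)$ the *coordinate* $z=\gamma-\gamma_0\in\mathbb Z^E$. Let $\partial:\mathbb Z^E\to\mathbb Z^{I\cup J}$ be the linear map with $\partial\mathbf 1_{ij}=\mathbf 1_i-\mathbf 1_j$. Following a path from the root shows that

$$\partial z=\mathbf 1_u-\mathbf 1_o.\tag{2}$$

The cuts defined by the individual coordinates $z_e$ are integer analogues of the walls in [AGŠ12]. We use them to find a separator.

**Lemma 8.** Let $F$ be a finite connected subgraph of $\tilde G$, with $|F|$ vertices. There is a vertex $u$ of $G$ such that deleting the fiber of $u$ from $F$ leaves only components with at most $|F|/2$ vertices.

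*Proof.* Suppose that for every $u$ some component $F_u$ with more than $|F|/2$ vertices remains. An edge of $\tilde G$ that changes $z_{ij}$ has one endpoint over $i$ and the other over $j$. Hence $z_{ij}$ is constant on $F_i$ and constant on $F_j$. These two components intersect, so the constants agree. Call their common value $c_{ij}$. This defines $c\in\mathbb Z^E$.

Fix $u$ and take a vertex of $F_u$, with coordinate $z$. The vectors $c$ and $z$ agree on all edges at $u$, and the vertex does not lie over $u$. By (2),
$$(\partial c)(u)=(\partial z)(u)=-\mathbf 1_o(u).$$
Thus the entries of $\partial c$ sum to $-1$. This is impossible, because the entries of every vector in the image of $\partial$ sum to zero. ∎

**Lemma 9.** Let $S\subset J\times\Gamma$ have at most $n$ vertices in each fiber, and let $R\ge1$. There is a list of clusters $K_1,K_2,\dots$ of size at most $R$, with repetitions allowed, such that the number of clusters containing $j$ equals the number of vertices of $S$ over $j$, and
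$$\sum_t|\mathcal N(K_t)|\le|\tilde{\mathcal N}(S)|+\frac{4\Delta^3n}{R}|S|.$$

*Proof.* The graph $F$ induced by $S\cup\tilde{\mathcal N}(S)$ has at most $2\Delta|S|$ vertices, of which at most $\Delta n$ lie in any fiber. As long as some component has more than $R$ vertices, apply Lemma 8 to that component and delete its separator.

A component with $x>R$ vertices requires at most $2x/R-1$ applications. Indeed, the first application leaves no, one, or several components larger than $R$. By induction, the total is then at most $1$, $x/R$, or $1+2x/R-2$, respectively. Hence there are at most $4\Delta|S|/R$ applications altogether, and at most $4\Delta^3n|S|/R$ edges have a deleted endpoint.

Partition $S$ into its intersections with the remaining components and the singletons formed by its deleted vertices. Consider a part $\Pi$ and a vertex in $\tilde{\mathcal N}(\Pi)$. Either they lie in the same remaining component, or they are joined by an edge with a deleted endpoint. Therefore
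$$\sum_\Pi|\tilde{\mathcal N}(\Pi)|\le|\tilde{\mathcal N}(S)|+4\Delta^3n|S|/R.$$

If $\Pi$ has $k_j$ vertices over $j$, put the nonempty sets $\{j:k_j\ge t\}$, $t=1,2,\dots$, on the list. They have size at most $R$ and contain $j$ exactly $k_j$ times. The sizes of their neighborhoods sum to $\sum_i\max_{j:\,ij\in E}k_j$. This is at most $|\tilde{\mathcal N}(\Pi)|$, since distinct vertices over $j$ have distinct neighbors over $i$. ∎

### 4.3. Generic and Finite-Precision Couplings

We can now prove the lower bound.

**Theorem 10.** Let $M\in\mathbb C^{N\times N}$ have coupling graph $G$ with degrees at most $\Delta$. Suppose that its nonzero entries are algebraically independent after at most $\delta N$ of them are omitted, where $\delta\ge0$. Then, for all finite sets $Y_j\subset\mathbb C$ with $|Y_j|\ge n$ and all $R\ge1$,

$$\frac1{N\ln n}\sum_i\ln\Big|\sum_jM_{ij}Y_j\Big|\ \ge\ \tau_R(G)-\delta-\frac{4\Delta^3n}R.\tag{3}$$

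*Proof.* Setting an entry to zero does not enlarge any sumset. It lowers $\tau_R$ by at most $1/N$, because the clusters containing a given output have total weight one. We may therefore assume $\delta=0$.

Let $X_j$ be independent and uniform on $n$-element subsets of $Y_j$. For $s>0$, put $S_s=\{(j,\gamma):h_{X_j}(\gamma)>s\}$. By Lemma 7, this set has fewer than $n$ vertices in each fiber, and

$$\sum_i\ln\Big|\sum_jM_{ij}Y_j\Big|\ge\sum_iH\Big(\sum_jM_{ij}X_j\Big)\ge\sum_{i,\gamma}\ \max_{j:\,ij\in E}h_{X_j}(\gamma-\mathbf 1_{ij})=\int_0^\infty|\tilde{\mathcal N}(S_s)|\,ds.\tag{4}$$

Here an empty maximum is zero. The number of vertices of $S_s$ over $j$ integrates to $H(X_j)=\ln n$, so $\int_0^\infty|S_s|\,ds=N\ln n$.

Apply Lemma 9 to each of the finitely many distinct sets $S_s$, and let $m_K(s)$ be the multiplicity of $K$ in the resulting list. Then
$$\lambda_K=\frac1{\ln n}\int_0^\infty m_K(s)\,ds$$
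is a fractional partition into clusters of size at most $R$. Consequently,
$$\tau_R(G)\,N\ln n\le\int_0^\infty\sum_Km_K(s)|\mathcal N(K)|\,ds\le\int_0^\infty|\tilde{\mathcal N}(S_s)|\,ds+\frac{4\Delta^3n}RN\ln n.$$
Together with (4), this proves (3). ∎

The next result shows that infinitely precise weights are not needed. Its proof counts zero patterns, in the manner of [Hei83].

**Theorem 11.** Let $G$ have degrees in $[1;\Delta]$, let $\delta>0$, and let $Q\subset\mathbb R\setminus\{0\}$ be a finite set with
$$\delta\ln|Q|\ge1+(n+\Delta)\ln(6n^{2\Delta}).$$
Choose the weights on $G$ independently and uniformly from $Q$. With probability at least $1-\exp(-N)$,
$$\beta_M(n)\ge\tau_R(G)-\delta-4\Delta^3n/R\qquad\text{for all }R\ge1.$$

*Proof.* We use three facts about an irreducible complex affine variety $V$.

- The degrees of the components of its intersection with a hypersurface of degree $d$ sum to at most $d\deg V$.
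- The closure of a coordinate projection of $V$ has degree at most $\deg V$.
- At most $\deg V\cdot|Q|^{\dim V}$ points of $V$ have all their coordinates in $Q$.

The first two are in [Hei83]. The third follows from the first by induction on the dimension, by fixing a coordinate that is nonconstant on $V$.

Introduce variables $m_e$, $e\in E$, and $y_{j,a}$, $j\in J$, $a\in[1;n]$. There are at most $D=N(n+\Delta)$ of them. A coincidence in the $i$-th sumset is the vanishing of a polynomial
$$\sum_{j:\,ij\in E}m_{ij}(y_{j,a_j}-y_{j,a'_j}).$$
There are $s\le Nn^{2\Delta}$ such quadrics. Fix an order on them.

Given $M$, choose $n$ distinct points from each of the optimal nets. Together with $M$, they form a point $\xi$. Start with $V$ equal to the whole space. While some quadric vanishes at $\xi$ but not identically on $V$, intersect $V$ with the first such quadric and keep an irreducible component through $\xi$. At each step the dimension drops and the index of the quadric increases. Hence the final $V$ belongs to a finite collection, independent of $M$, of total degree at most
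$$\sum_{k\le D}\binom sk2^k\le(2n^{2\Delta})^D\sum_{k\le D}\frac{D^k}{k!}\le(6n^{2\Delta})^D.$$
Every coincidence at $\xi$ holds on all of $V$. Let $V'$ be the closure of the projection of $V$ to the variables $m_e$.

Suppose that $\dim V'\ge|E|-\delta N$. The part of $V$ where all $m_e\ne0$ and the $y_{j,a}$ are distinct for each $j$ is Zariski open and contains $\xi$. Its projection to a suitable set of $\dim V'$ variables $m_e$ contains a nonempty Zariski open set, and hence a point with algebraically independent coordinates. Theorem 10 applies to a preimage of this point. The sumsets there are no larger than at $\xi$, so the claimed bound holds for $M$.

The bound can therefore fail only if $M$ lies in some $V'$ with $\dim V'<|E|-\delta N$. This has probability at most $(6n^{2\Delta})^D|Q|^{-\delta N}\le\exp(-N)$. ∎

## 5. Construction of Symbolic Models

We now construct output alphabets that match the lower bound. By Definition 2 and Remark 3, they can be used directly in the symbolic subsystems. For $B\ge2$, a *$B$-digit set* is a set $A\subset[0,1]$ with $2\le|A|\le B$ whose elements are at least $1/B$ apart. The first lemma is the monomial construction of [KŁ06, CJ08, MOMK14], written for arbitrary coefficients.

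**Lemma 12.** Let $Q\subset\mathbb R$ be finite, $\Delta\ge1$, and $\epsilon>0$. For all sufficiently large $B$ there is a $B$-digit set $A$ such that

$$|q_1A+\dots+q_kA|\le|A|^{1+\epsilon}\qquad\text{for all }k\le\Delta\text{ and }q_1,\dots,q_k\in Q.\tag{5}$$

*Proof.* Let $\Lambda_m$ be the additive group generated by the products of at most $m$ elements of $Q$, including the empty product. It is free abelian of rank $r_m$, with $1\le r_m\le(m+1)^{|Q|}$. Hence $r_{m+1}<(1+\epsilon)r_m$ for some $m$.

Fix bases of $\Lambda_m$ and $\Lambda_{m+1}$. Let $A$ consist of the $a^{r_m}$ elements of $\Lambda_m$ with coordinates in $[0;a-1]$. The sumsets in (5) lie in $\Lambda_{m+1}$ and have coordinates $O(a)$. They therefore have $O(a^{r_{m+1}})$ elements, and (5) holds for large $a$. Translating and rescaling $A$ into $[0,1]$ preserves all these cardinalities. ∎

A digit set may be very unevenly spread. To obtain nets, we superpose copies of it at many scales, with random multipliers shared within each cluster. The estimate for the multipliers is a second-moment argument of the kind used for random self-similar measures [PSS06].

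**Lemma 13.** Let the coupling graph of $M\in\mathbb R^{N\times N}$ have degrees in $[1;\Delta]$. Let $\lambda$ be a fractional partition in which each output belongs to at most $L$ clusters of positive weight. For each such cluster, choose a $B$-digit set $A_K$ and put
$$\sigma_{iK}=\frac{\ln\big|\sum_{j\in K}M_{ij}A_K\big|}{\ln|A_K|}.$$
Then, for a constant $C$ depending only on $B$, $L$, and $\Delta$,
$$\beta_M(n)\le\frac1N\sum_K\lambda_K\sum_i\sigma_{iK}+C\,\frac{\ln\ln(8n)}{\ln n}.$$

*Proof.* Only clusters of positive weight are considered. Put
$$b_K=|A_K|,\qquad q_K=\lceil\lambda_K\log_{b_K}(1/\eta)\rceil,\qquad\rho_{K,\ell}=b_K^{-\ell/\lambda_K}\le2^{-\ell}.$$
Let $\theta_{K,\ell}$, $\ell\in[1;q_K]$, be independent and uniform on $[0,1]$, and define
$$Z_j=\sum_{K\ni j}\sum_{\ell=1}^{q_K}\theta_{K,\ell}\,\rho_{K,\ell}\,A_K\subset[0,L].$$

First we bound the sumsets. Grouping the terms with the same $(K,\ell)$ gives, for every $\theta$,

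$$\ln\Big|\sum_jM_{ij}Z_j\Big|\le\sum_Kq_K\sigma_{iK}\ln b_K\le\sum_K\big(\lambda_K\ln n+\ln(2B)\big)\sigma_{iK}.\tag{6}$$

Moreover, $\sigma_{iK}$ is at most the number of neighbors of $i$ in $K$. Hence

$$\sum_i\sigma_{iK}\le\Delta|K|,\qquad\sum_K\sum_i\sigma_{iK}\le\Delta LN.\tag{7}$$

Next we show that $Z_j$ is well spread. Form $X,X'\in Z_j$ by choosing all digits uniformly and independently. Then $X-X'=\sum\theta_{K,\ell}\zeta_{K,\ell}$, where $\zeta_{K,\ell}$ is $\rho_{K,\ell}$ times a difference of two digits. Put $\zeta^*=\max|\zeta_{K,\ell}|$.

Fix $r\in[\eta,1]$, and let $t_K$ count the indices $\ell\le q_K$ with $\rho_{K,\ell}>Br$. The event $\zeta^*\le r$ forces the two digits to agree at all these indices. If $t_K=q_K$, then $b_K^{-t_K}\le\eta^{\lambda_K}\le r^{\lambda_K}$. Otherwise $\rho_{K,t_K+1}\le Br$, so $b_K^{-t_K}\le b_K(Br)^{\lambda_K}\le B^2r^{\lambda_K}$. Since $\sum_{K\ni j}\lambda_K=1$, we get
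$$\mathbb P(\zeta^*\le r)\le\prod_{K\ni j}b_K^{-t_K}\le B^{2L}r.$$

Given the digits, integration over the multiplier of a largest $|\zeta_{K,\ell}|$ shows that $|X-X'|\le\eta$ has probability at most $2\eta/\max\{\eta,\zeta^*\}$. Thus $\chi_j=\eta^{-1}\,\mathbb P(|X-X'|\le\eta\mid\theta)$ satisfies

$$\mathbb E\chi_j\le2\int_\eta^\infty\frac{\mathbb P(\zeta^*\le r)}{r^2}\,dr\le2+2B^{2L}\ln(2n).\tag{8}$$

Fix $\theta$ such that $\frac1N\sum_j\chi_j$ is at most the right-hand side of (8). Add to $X$ an independent variable uniform on $[0,\eta]$. The sum has a density $g$ supported on $Z_j+[0,\eta]$, and $\int g^2\le\chi_j$. By the Cauchy–Schwarz inequality, $Z_j+[0,\eta]$ has Lebesgue measure at least $1/\chi_j$.

Finally we fill the gaps. Divide $[0,1]$ into $2n$ intervals of length $\eta$. If $t$ is uniform on $[-L,1]$, then $Z_j+t$ meets a given interval with probability at least $1/((L+1)\chi_j)$. A union bound over independent translates gives a set $T_j$ with
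$$|T_j|\le1+(L+1)\chi_j\ln(2n)$$
such that $Z_j+T_j$ meets all the intervals. Then $\hat Y_j=(Z_j+T_j)\cap[0,1]$ is an $\eta$-net.

Replacing $Z_j$ by $\hat Y_j$ increases the sum of the logarithms of the sumset sizes by at most $\Delta\sum_j\ln|T_j|$. By concavity and the choice of $\theta$, this is $O(N\ln\ln(8n))$. The claim now follows from (6) and (7). ∎

**Corollary 14.** For every fixed coupling matrix, $\beta_M(n)\to1$ as $n\to\infty$. The convergence is uniform over all coupling matrices, of any size, with degrees at most $\Delta$ and entries in a fixed finite set.

*Proof.* Apply Lemma 13 with the single cluster $J$ and the digit set of Lemma 12. Then $L=1$ and $\sigma_{iJ}\le1+\epsilon$ for every $i$. ∎

When the weights vary throughout the network, the convergence need not be uniform. The following theorem, our main result, gives the exponent in that case.

**Theorem 15.** Let $\mathcal G$ be a family of coupling graphs with degrees in $[1;\Delta]$, and let $\nu$ be an atomless probability distribution on $\mathbb R$. For $G\in\mathcal G$, let $M_G$ have independent weights with distribution $\nu$ on the edges of $G$. Then
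$$\sup_{G\in\mathcal G}\mathbb E\,\beta_{M_G}(n)\ge\tau(\mathcal G)\quad\text{for every }n\ge2,\qquad\text{and}\qquad\lim_{n\to\infty}\ \sup_{G\in\mathcal G}\mathbb E\,\beta_{M_G}(n)=\tau(\mathcal G).$$
In particular, the limit equals one if and only if $\mathcal G$ is hyperfinite. It equals $\Delta-1$ if $\Delta\ge2$ and $\mathcal G$ consists of $\Delta$-regular graphs of unbounded girth.

*Proof.* Almost surely each weight avoids the countable set of numbers algebraic over the field generated by the preceding ones. The weights are thus algebraically independent. Theorem 10 with $\delta=0$ gives
$$\sup_G\mathbb E\,\beta_{M_G}(n)\ge\tau(\mathcal G)-4\Delta^3n/R$$
for every $R$, which proves the lower bound.

For the upper bound, fix $\epsilon>0$ and choose $R$ with $\tau_R(G)\le\tau(\mathcal G)+\epsilon$ for all $G\in\mathcal G$. Take an optimal fractional partition for $\tau_R(G)$. Splitting each cluster into its connected parts preserves the cost, so we may assume that all clusters are connected. The number of connected clusters of size at most $R$ containing a given output is bounded by some $L=L(\Delta,R)$.

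Call a finite set $Q$ *$B$-good* if some $B$-digit set satisfies (5). This property passes to subsets of $Q$ and to larger $B$, and it is a semialgebraic condition on the elements of $Q$. By Lemma 12, every finite set is $B$-good for some $B$. Hence there is $B=B(\nu,\Delta,R,\epsilon)\ge2$ such that $\Delta R$ independent samples from $\nu$ form a $B$-good set with probability at least $1-\epsilon$.

A cluster $K$ is incident to at most $\Delta R$ edges. If their weights form a $B$-good set, take the corresponding digit set as $A_K$. Then $\sum_i\sigma_{iK}\le(1+\epsilon)|\mathcal N(K)|$. Otherwise take $A_K=\{0,1\}$ and use (7). Since $\sum_K\lambda_K|K|=N$, Lemma 13 gives
$$\mathbb E\,\beta_{M_G}(n)\le(1+\epsilon)(\tau(\mathcal G)+\epsilon)+\epsilon\Delta+C\,\frac{\ln\ln(8n)}{\ln n},$$
with $C$ independent of $G$ and $n$. Let $n\to\infty$ and then $\epsilon\to0$. The last two assertions follow from Proposition 6. ∎

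**Remark 16.** The lower bound is compatible with the dissipativity condition of [SZ19] on every graph. Consider the subsystems $x^+=x/4+w+p/4$ with $x\in[0,1]$, $w\in[0,1/4]$, and $p\in\{1,2\}$. They admit the storage function $(x-\hat x)^2$ with contraction factor $1/4$ and supply rate $2(w-\hat w)^2-(y-\hat y)^2/8$. The dissipativity condition holds when $\|M\|_2\le1/4$. This is the case, and the concrete interconnection is well defined, whenever the weights lie in $(0,1/(4\Delta)]$.

## 6. Case Study

### 6.1. Road Traffic and Planar Networks

In the circular highway of [SZ19], each link reads a single upstream density. The coupling graph is a matching, and $\beta_M(n)=1$.

Now let links meet at junctions with at most $\Delta$ incoming and $\Delta$ outgoing links. Let the input of each outgoing link be a weighted sum of the densities at the ends of the incoming links, with weights as in Theorem 15. On a common uniform grid, a link fed by $k$ others almost surely needs $n^k$ input symbols, because the weights are linearly independent over $\mathbb Q$. However, each component of the coupling graph is confined to one junction. The family is therefore hyperfinite, whatever the road map, and its exponent is one.

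The same holds when subsystems occupy the vertices of planar graphs of bounded degree and read only themselves and their neighbors. Such planar graphs are hyperfinite [LT80], and each of their edges corresponds to at most two edges of the coupling graph.

Every input alphabet has at least $n$ symbols. In both cases, Markov's inequality therefore shows that, with optimal nets and for each $\epsilon>0$, the expected fraction of subsystems with more than $n^{1+\epsilon}$ input symbols tends to zero as $n\to\infty$, uniformly in $N$.

### 6.2. Fully Connected Network

The second example of [SZ19] couples every pair of subsystems. Its degrees are unbounded, but inequality (4) still applies.

**Proposition 17.** Let $N\ge2$, and let $M\in\mathbb R^{N\times N}$ have zero diagonal and algebraically independent off-diagonal entries. Then
$$N-1-\ln(Nn)\le\beta_M(n)\le N-1.$$

*Proof.* Uniform grids give the upper bound. For the lower bound, pass to $n$-element subsets of the nets, and fill in the diagonal so that all $N^2$ entries are algebraically independent. Filling in the diagonal multiplies the size of each sumset by at most $n$.

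Let $S$ be the part of a level set $S_s$ lying in one component of $\tilde G$, so that $|S|\le Nn$. By (2), its vertices have distinct coordinates $z\in\mathbb Z^{N\times N}$. Let $\pi_i$ erase the $i$-th row of a matrix. If a vertex over $j$ has coordinate $z$, then its neighbor over $i$ has coordinate $z+\mathbf 1_{ij}$, which determines $\pi_i(z)$. Hence $S$ has at least $|\pi_i(S)|$ neighbors over $i$.

The Loomis–Whitney inequality [LW49] states that $\prod_i|\pi_i(S)|\ge|S|^{N-1}$. By the inequality of arithmetic and geometric means,
$$|\tilde{\mathcal N}(S)|\ge N|S|^{1-1/N}\ge N(Nn)^{-1/N}|S|\ge\big(N-\ln(Nn)\big)|S|.$$
Sum over the components, insert the result into (4), and divide by $N\ln n$. Removing the diagonal again lowers the exponent by at most one. ∎

For example, take $N=50$, $\eta=0.1$, and one scalar channel of that network. With all weights equal to $0.015$, as in [SZ19], the uniform grid has $n=5$ points and each input needs $49\cdot4+1=197$ symbols. Now perturb the weights, by arbitrarily little, so that they become algebraically independent. Then $\beta_M(5)>43$. For every choice of nets, some subsystem needs more than $5^{43}>10^{30}$ input symbols.

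## 7. Conclusion

In this work, we determined the exponent of the alphabets needed to interconnect symbolic models exactly, for scalar internal signals, bounded degrees, and independent weights with a common atomless distribution. Suitable grids give exponent one for every fixed network. Over a family of networks, the optimal exponent is the cluster number, which is one exactly for hyperfinite families. The matching upper bound controls the expected average word length and does not control the largest alphabet. We have also not determined how far the number of digits in Theorem 11 can be reduced; Corollary 14 shows that, for non-hyperfinite families and small $\delta$, it cannot stay bounded as $\eta\to0$.
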